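\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tr}{^{\top}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bh}{\hat\beta}
\newcommand{\bc}{\check\beta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}
\title{Estimates of log densities and their derivatives\\ that are optimal at every density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate a log density and its derivatives at a point, assuming only a bound on the remainder of its Taylor expansion. The dimension and the known support are arbitrary, the Taylor coefficients are unrestricted, and the density need not be bounded or bounded away from zero. At each individual density and in finite samples, our estimator attains the two--point lower bound up to constants and, for the level, an additive term of order $n^{-1/2}$. No logarithmic factor is lost. Under the conditions of Pinkse and Schurter (2020), a version of it equals their estimator with probability approaching one and so has the same normal limit. We also obtain confidence sets with finite sample coverage, adaptation to unknown smoothness, and sharp rates on arbitrary supports, beyond the range of the data, at zeros and poles of unknown order, and for densities concentrated near a curve.
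\end{abstract}

\section{Introduction}

We construct an estimator of a log density and its derivatives whose finite sample accuracy is, up to constants, the best possible at the density that generated the data. The implied density estimate is positive and the guarantee concerns its relative error, which is the error that matters when a density is divided by or its logarithm is taken.

Let $x_1,\dots,x_n$ be independent draws from an unknown density $f$ and let $L=\log f$. For scalar data, \citet{PS}, henceforth PS, use integration by parts to fit a polynomial of degree $S$ to $L$ near a point $x$. Their method is a closed form alternative to local likelihood \citep{Loader,HJ}. Their theorems 1 and 2 show that the resulting estimates of $f(x)$ and of the derivatives of $L$ are asymptotically normal, with the usual rates, in the interior and at the boundary. These are limit results for a fixed density with $f(x)>0$, so that $f$ is eventually almost constant over the estimation window. They do not say what can be achieved where data are sparse, where $L$ is steep, or where $f$ vanishes or explodes at the boundary.

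We remove these restrictions and strengthen the sense in which the error is optimal. Our one assumption is that $L$ lies within a given tolerance, such as $M|y-x|^{S+1}$, of some polynomial. Our benchmark is an oracle who is told that the density is either $f$ or one specified alternative, the alternative being the least favorable one. Theorem \ref{thm:opt}, the main result, shows that our error with $n$ observations is at most twice the oracle's error with a fixed fraction of $n$ observations. For the level $L(x)$ there is an additional term of order $n^{-1/2}$. The fraction depends only on the number of polynomial coefficients, and not on $f$, $x$, $M$, the support, or the confidence level. Theorem \ref{thm:limit} shows how to combine such a guarantee with the limit distributions of PS.

Related work has gone in several directions. \citet{SZD} derive the asymptotics of multivariate local log density estimators at interior points, \citet{Dovgal} gives finite sample expansions for local likelihood, and \citet{CJM} study efficiency and uniform inference for boundary adaptive estimators. The most general boundary results we know of are due to \citet{BKO} and \citet{BK}. The latter obtain the worst case rate for $f(x)$ on domains that satisfy a volume growth condition and a Bernstein--Markov condition, and treat two further domains with bandwidths designed for each. Our bounds match on every domain, at each density separately, and for derivatives as well as levels.\footnote{Those two papers impose smoothness on $f$ and bound the mean squared error. We impose it on $L$ and bound quantiles of the error. For a fixed density with $f(x)>0$, the two smoothness conditions are locally equivalent up to constants.}

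Two--point bounds are known to give worst case rates for linear functionals on convex classes \citep{DL}. Our class is not convex and our functionals are not linear in $f$. The density--specific benchmark follows \citet{CL}. Whether it can be attained depends on the model: for location problems, \citet{CV} give both positive results, with logarithmic losses, and negative ones; see also \citet{WG}.

Our construction borrows three ideas. The form of the smoothness condition, and weights that vanish where a polynomial falls below the tolerance, come from \citet{SY78,SY81}. Comparing two bands of densities through their nearest edges comes from robust testing \citep{Kassam}. Minimizing the supremum of bounded antisymmetric test statistics is the principle of $\rho$--estimation \citep{BBS,BB}. What we add is a statistic that compares two infinite--dimensional bands, whose random part is indexed by a finite--dimensional vector, and whose mean reflects the distance from the actual $f$ to the wrong band (lemma \ref{lem:drift}). We then bound its fluctuations without a logarithmic loss, whatever the tolerance and the distribution (lemma \ref{lem:local}).

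Section \ref{sec:est} defines the estimator and section \ref{sec:res} contains the general results. Sections \ref{sec:rates} and \ref{sec:app} turn them into explicit rates. All proofs, including those for the examples in these two sections, are in the appendix.

\section{Estimator}\label{sec:est}

Let $f$ be a probability density with respect to a known $\sigma$--finite measure $\mu$, and let $F$ be the corresponding distribution. Let $\phi$ be a known vector of $p$ measurable functions whose first element, indexed by zero, is the constant one. Let $w$ be a measurable function with values in $[0,\infty]$, which we call the tolerance. For $\theta\in\R^p$ and $a>0$ define the band
\[
\G_a(\theta)=\bigl\{g\ge0:\ |\log g(y)-\theta\tr\phi(y)|\le a\,w(y)\text{ whenever }w(y)<\infty\bigr\}.
\]
Its elements need not integrate to one. The model is that $f\in\G_1(\beta)$ for some $\beta\in\R^p$, which we wish to estimate. If several $\beta$ qualify then our results apply to each.

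\begin{ex}[Taylor model]\label{ex:taylor}
Let $\mu$ be Lebesgue measure on a measurable set $D\subset\R^d$. Fix $x\in\R^d$, an integer $S\ge0$, $s\in(S,S+1]$, $M>0$ and $\rho\in(0,\infty]$. Let $\phi$ have elements $(y-x)^k/k!$ for multi--indices $|k|\le S$, and let
\[
w(y)=M|y-x|^s\ \text{ if }|y-x|\le\rho,\qquad w(y)=\infty\ \text{ otherwise}.
\]
Then $\beta_k$ is the Taylor coefficient $\partial^kL(x)$, and $f$ is unrestricted outside the ball $B(x,\rho)$. The assumptions of PS imply this model with $d=1$, $s=S+1$, and suitable $M,\rho$. \qed
\end{ex}

Two bands $\G_1(\theta)$ and $\G_1(\eta)$ overlap at $y$ unless $|(\eta-\theta)\tr\phi(y)|>2w(y)$. We compare them only where they do not overlap. Let $\tau(u)=\max\{-1,\min(u,1)\}$ and, for $v\in\R^p$,
\[
\kappa_v=\Bigl(1-\frac{2w}{|v\tr\phi|}\Bigr)\ \text{ on }\{|v\tr\phi|>2w\},\qquad \kappa_v=0\ \text{ elsewhere},\qquad
\psi_v=\tau(v\tr\phi)\,\kappa_v^2 .
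\]
With $u=(\eta-\theta)\tr\phi$, the midpoint of the gap between the bands is
\[
m_{\theta\eta}=\tfrac12\bigl\{\exp(\theta\tr\phi+w\sgn u)+\exp(\eta\tr\phi-w\sgn u)\bigr\}\quad\text{on }\{|u|>2w\},
\]
and we set $m_{\theta\eta}=0$ elsewhere. Let $\Theta=\{\theta:\int e^{\theta\tr\phi-w}\,d\mu<\infty\}$. We assume that $\Theta$ is not empty; under the model it contains $\beta$. For $\theta,\eta\in\Theta$ define
\begin{equation}\label{eq:T}
T(\theta,\eta)=\frac1n\sum_{i=1}^n\psi_{\eta-\theta}(x_i)-\int\psi_{\eta-\theta}\,m_{\theta\eta}\,d\mu,
\qquad
Q(\theta)=\sup_{\eta\in\Theta}T(\theta,\eta),
\end{equation}
and put $Q=\infty$ outside $\Theta$. A positive value of $T(\theta,\eta)$ is evidence for $\eta$ against $\theta$. We have $m_{\theta\eta}\le e^{\eta\tr\phi-w}$ where $u>0$ and $m_{\theta\eta}\le e^{\theta\tr\phi-w}$ where $u<0$, so the integral exists and $Q$ is finite on $\Theta$. Further, $T(\theta,\eta)=-T(\eta,\theta)$ and $Q\ge0$.

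Our estimator is any $\bh$ for which\footnote{By dominated convergence, $T(\theta,\cdot)$ is continuous on each polytope in the convex set $\Theta$. The supremum in \eqref{eq:T} can hence be taken over a countable dense subset of the relative interior of $\Theta$. So $Q$ is jointly measurable in $\theta$ and the data, and $\bh$ can be chosen universally measurable.}
\begin{equation}\label{eq:est}
Q(\bh)\le\inf_{\theta\in\Theta}Q(\theta)+\gamma/n .
\end{equation}
The slack $\gamma>0$ can be taken to be one; theorem \ref{thm:limit} makes use of larger values. In the Taylor model the density estimate is $\hat f(x)=\exp\bh_0>0$.

\begin{ex}
In the Taylor model let $d=S=1$, $s=2$ and $v=(2Mh^2,0)\tr$, where $h\le\rho$ and $2Mh^2\le1$. Then $\psi_v(y)=2Mh^2\{1-(y-x)^2/h^2\}_+^2$, a biweight kernel with bandwidth $h$. Thus each comparison has its own window, which is wider if the two candidates are further apart. For other $v$ the window need not be an interval centered at $x$. \qed
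\end{ex}

\section{Finite sample and limit results}\label{sec:res}

\subsection{$L$ and its derivatives}

We measure how well $\theta$ fits $f$ by the Hellinger distance from $f$ to its band,
\[
\Delta_a(\theta)=\min_{g\in\G_a(\theta)}\Bigl\{\int(\sqrt f-\sqrt g)^2\,d\mu\Bigr\}^{1/2}.
\]
The minimum is attained by clipping $f$ to $[e^{\theta\tr\phi-aw},e^{\theta\tr\phi+aw}]$. Throughout, $\delta\in(0,1)$ is an error probability and
\[
t=\log(1/\delta),\qquad \eps^2=(p^2+t)/n,\qquad r_n=\tfrac12\sqrt{t/n}.
\]
The first theorem makes no assumption on $f$. The quantity $\Delta_*=\inf_{\theta\in\Theta}\Delta_1(\theta)$ in it is zero if the model is correct.

\begin{thm}\label{thm:oracle}
There are universal constants $C_0,C$ such that, for all $\mu,\phi,w,f,n,\delta$, the following hold together with probability at least $1-\delta$. For all $\theta,\eta\in\Theta$,
\begin{gather}
T(\theta,\eta)\le10\Delta_1^2(\theta)-\Delta_4^2(\eta)/144+C_0\eps^2,\label{eq:pair}\\
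\Delta_4^2(\theta)/144-10\Delta_*^2-C_0\eps^2\le Q(\theta)\le10\Delta_1^2(\theta)+C_0\eps^2,\label{eq:sandwich}
\end{gather}
and every solution of \eqref{eq:est} satisfies $\Delta_4^2(\bh)\le C(\Delta_*^2+\eps^2+\gamma/n)$. \qed
\end{thm}

Now let $f\in\G_1(\beta)$ and $c\in\R^p$. Theorem \ref{thm:oracle} bounds $|c\tr(\bh-\beta)|$ by the local modulus
\[
\omega_c(r)=\sup\bigl\{|c\tr(\theta-\beta)|:\Delta_4(\theta)\le r\bigr\}
\]
at a radius $r$ of order $n^{-1/2}$. To show that this cannot be improved, define the two--point risk at $f$ by
\begin{equation}\label{eq:R}
R_n(c)=\sup_{(g,\theta)}\ \inf_{\hat a}\ \inf\Bigl\{b\ge0:\ \Pr\nolimits_f(|\hat a-c\tr\beta|>b)\le\delta,\ \ \Pr\nolimits_g(|\hat a-c\tr\theta|>b)\le\delta\Bigr\}.
\end{equation}
Here $g\in\G_4(\theta)$ is a probability density and $\hat a$ is an estimator based on $n$ observations. Because the supremum comes first, $\hat a$ may depend on both $f$ and $g$.

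\begin{thm}\label{thm:opt}
There is a universal constant $C_1$ with the following property. Let $f\in\G_1(\beta)$ and $\delta\le1/16$, and let the integer $n_0\ge t$ satisfy
\[
n\ge C_1\Bigl(1+\frac{p^2+\gamma}{t}\Bigr)n_0 .
\]
Then, with probability at least $1-\delta$, simultaneously for all $c\in\R^p$,
\begin{equation}\label{eq:opt}
|c\tr(\bh-\beta)|\le 2R_{n_0}(c)+3|c_0|\,r_{n_0}.
\end{equation}
If $f\in\G_{1/2}(\beta)$ and the alternatives in \eqref{eq:R} are restricted to $g\in\G_1(\theta)$, then \eqref{eq:opt} holds with its right side multiplied by seven. \qed
\end{thm}

For derivatives of $L$ we have $c_0=0$, so the last term in \eqref{eq:opt} is absent. For the level it is negligible in all of our examples. The final sentence of the theorem shows that the conclusion is not an artifact of allowing the alternatives a wider band. With $\gamma=1$, one estimator serves all $c$ and $\delta$, and $n/n_0$ need only exceed a constant that depends on $p$.

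\subsection{Limit distribution}

Let $\bc$ be any pilot estimator. Since $Q\ge0$, the following rule solves \eqref{eq:est}:
\begin{equation}\label{eq:hybrid}
\text{take }\bh=\bc\text{ if }Q(\bc)\le\gamma/n,\text{ and take any solution of \eqref{eq:est} otherwise.}
\end{equation}
Theorems \ref{thm:oracle} and \ref{thm:opt} apply to this rule however poor the pilot is.

Consider now the setting of PS. The support is $D=[0,\mathcal U)$, the bandwidth is $h$, and $x$ is either fixed or equal to $zh$ for a fixed $z\in[0,1]$. Near $x$, the density is positive and $L$ has $S+1\ge2$ continuous derivatives. Let $\bc$ collect the PS estimates of $L(x),\dots,L^{(S)}(x)$, and let $nh^{2S+3}$ have a positive and finite limit. Theorems 1 and 2 of PS, with the delta method for $k=0$, state that $\sqrt{nh^{2k+1}}(\bc_k-\beta_k)$ has a normal limit for $k=0,\dots,S$.

\begin{thm}\label{thm:limit}
In this setting, use the Taylor model with $s=S+1$ and fixed $M,\rho\in(0,\infty)$ such that $2|L^{(S+1)}|/(S+1)!\le M$ on $D\cap B(x,\rho)$. Then $nQ(\bc)=O_p(1)$. Hence, if $\gamma=\gamma_n\to\infty$, the estimator \eqref{eq:hybrid} satisfies $\Pr(\bh=\bc)\to1$, and it has the limit distributions in theorems 1 and 2 of PS. \qed
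\end{thm}

The sequence $\gamma_n$ can diverge arbitrarily slowly. Its only cost is its appearance in the sample size condition of theorem \ref{thm:opt}, and that cost is bounded for $\delta\le e^{-\gamma_n}$.

\subsection{Confidence sets}

Inference does not require a normal approximation or the values of our universal constants. We split the sample, as in \citet{WRB} and \citet{PBW}. Suppose that there are $2n$ observations. Compute $\bh$ from the first half. Let $\Theta'$ and $T'$ be defined like $\Theta$ and $T$, but with tolerance $4w$ and from the second half, and let
\[
\mathcal C=\{\theta\in\Theta':T'(\theta,\bh)\le4t/n\}.
\]

\begin{thm}\label{thm:conf}
If $f\in\G_4(\beta)$ then $\Pr(\beta\in\mathcal C)\ge1-\delta$ for every $n$. Under the conditions of theorem \ref{thm:opt}, with a possibly larger universal $C_1$, it holds with probability at least $1-2\delta$ that
$|c\tr(\theta-\beta)|\le10R_{n_0}(c)+15|c_0|r_{n_0}$ for all $\theta\in\mathcal C$ and $c\in\R^p$. \qed
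\end{thm}

\subsection{Unknown tolerance}

For estimation, the tolerance can be selected by the method of \citet{Lepskii}. Let $w_1\le\dots\le w_J$ be candidates, with criteria $Q_j$ and distances $\Delta_{a,j}$, and let $\eps_J^2=\{p^2+\log(J/\delta)\}/n$. Find the smallest $j$ for which some $\theta$ satisfies $\max_{i\ge j}Q_i(\theta)\le(10+C_0)\eps_J^2$, and let $\bh^{\rm ad}$ be such a $\theta$. If there is no such $j$, set $\bh^{\rm ad}=0$.

\begin{thm}\label{thm:adapt}
There is a universal $C$ such that, with probability at least $1-\delta$, we have $\Delta_{4,j}(\bh^{\rm ad})\le C\eps_J$ for every $j$ for which $\Delta_{1,j}(\theta)\le\eps_J$ for some $\theta$. \qed
\end{thm}

\section{Rate comparisons}\label{sec:rates}

From here on we use the Taylor model, $\gamma=1$ and $\delta\le1/16$. We write $R_{nk}$ and $\omega_k$ for $R_n(c)$ and $\omega_c$ when $c$ selects $\beta_k$. Let $\pi(h)=F\{B(x,h)\}$ and let $h_*$ be the unique solution of
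\begin{equation}\label{eq:h}
nM^2h_*^{2s}\,\pi(h_*)=t .
\end{equation}
Equations of this kind are familiar from regression with a degenerate design \citep{Gaiffas}. The estimator does not use $h_*$.

\begin{thm}\label{thm:rate}
Let $f\in\G_1(\beta)$ and $n\ge t$.

(i) There is an $a>0$, depending only on $s$, such that $R_{nk}\ge aMh_*^{s-|k|}$ for $1\le|k|\le S$. The same holds for $k=0$ if $\pi(h_*)\le a$.

(ii) Suppose that, for some $A\ge1$ with $Ah_*\le\rho$, we have $f\ge\pi(h_*)/(Ah_*^d)$ on a subset of $D\cap B(x,Ah_*)$ of measure at least $h_*^d/A$. There is a $C$, depending only on $A,s,d$, such that if $Mh_*^s\le1/C$ then, with probability at least $1-\delta$,
\[
|\bh_k-\beta_k|\le CMh_*^{s-|k|}\qquad\text{for all }|k|\le S. \tag*{\qedsymbol}
\]
\end{thm}

The alternatives used for (i) add a smooth bump to $L$. If $s=S+1$, its derivatives of order $s$ are bounded by a constant times $M$. These rates therefore cannot be improved by assuming, as PS do, that $L$ is differentiable throughout a neighborhood.

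In the setting of PS we have $\pi(h)\asymp f(x)h$, and theorem \ref{thm:rate} returns their rate $n^{-(S+1-k)/(2S+3)}$. The remaining examples lie outside that setting. In them, $\delta$, $M$ and $\rho$ are fixed and $n$ is large. We call a rate \emph{sharp} if a multiple of it bounds the error of $\bh$ with probability at least $1-\delta$ and a positive multiple of it is a lower bound for the two--point risk.

\begin{ex}[Arbitrary supports]\label{ex:domain}
Let $\rho<\infty$, let $D_\rho=D\cap B(x,\rho)$ be any set of positive measure, and let $f\in\G_1(\beta)$ be fixed. Then the sharp rate for $\beta_k$ is $W_k(n^{-1/2})$, where
\[
W_k(r)=\sup\Bigl\{|v_k|:\int_{D_\rho}\bigl(|v\tr\phi(y)|-M|y-x|^s\bigr)_+^2\,dy\le r^2\Bigr\}.
\]
This is a finite--dimensional convex program of the type that arises in \citet{SY78}. In contrast to \citet{BK}, no volume or Bernstein--Markov condition is needed, and no window has to be designed for the domain. \qed
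\end{ex}

\begin{ex}[Unknown smoothness]\label{ex:adapt}
Let $\rho<\infty$ and $\mu\{B(x,h)\}\asymp h^d$ as $h\to0$. Suppose that $|L-\beta\tr\phi|\le M|y-x|^s$ on $D_\rho$, where $M$ and $s\in(0,S+1]$ are now unknown. Take $w_j=2^j|y-x|^{S+1}$ on $D_\rho$, $w_j=\infty$ elsewhere, and $J=\lceil(S+2)\log_2n\rceil$. Then, with probability at least $1-\delta$,
\[
|\bh^{\rm ad}_k-\beta_k|\le C\Bigl(\frac{\log\log n}{n}\Bigr)^{(s-|k|)/(2s+d)}\qquad\text{for all }|k|<s .
\]
The familiar price $\log n$ of adaptation pertains to mean squared error; here $\delta$ is fixed. \qed
\end{ex}

\section{Applications}\label{sec:app}

\subsection{Tails}

Inverse density weights and inverse bid functions are most sensitive to estimation error where $f$ is small. The PS variance formula suggests that a small relative error requires $nhf(x)\to\infty$. In fact it is attainable even if $nf(x)\to0$.

\begin{ex}\label{ex:tail}
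Let $f$ be the standard normal density, which the estimator does not know, and let $S\ge2$. Let $x=\sqrt{2\log n}+a_n$ with $0\le a_n\to0$. With probability approaching one, all observations are less than $x$, and $nf(x)\to0$ if $a_n\sqrt{\log n}\to\infty$. The sharp rate for $L^{(k)}(x)$ is
\[
\Bigl(a_n+\frac{\log\log n}{\sqrt{\log n}}\Bigr)^{s-k},\qquad k=0,\dots,S .
\]
In particular, $\hat f(x)/f(x)\to1$ in probability. \qed
\end{ex}

\subsection{Zeros and poles at the boundary}

PS point out that their method needs a nonzero density at the boundary. Since $\phi$ is arbitrary in section \ref{sec:res}, one more element of $\phi$ accommodates a zero or pole of unknown order.

\begin{ex}\label{ex:pole}
Let $D=(0,\infty)$, $x=0$, $s\ge1$ and $\rho<\infty$. Let $f(y)=y^\alpha e^{\ell(y)}$ on $(0,\rho]$, where $\alpha>-1$ is unknown and $\ell$ is within $My^s$ of its Taylor polynomial of degree $S$. Append $\log y$ to $\phi$. With $h=n^{-1/(2s+\alpha+1)}$, the sharp rates are $h^s$ for $\alpha$, $h^s\log n$ for $\ell(0)$, and $h^{s-k}$ for $\ell^{(k)}(0)$, $k=1,\dots,S$. The first two are analogs of the rates of \citet{HW} for parameters of regular variation. \qed
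\end{ex}

\subsection{Nearly dependent variables}

If one variable is almost a function of another then the derivatives of $f$ are large, and bounds based on the smoothness of $f$ deteriorate. Ours do not, because $\beta$ is unrestricted.

\begin{ex}\label{ex:ridge}
Let $D=\R^2$, $x=0$, $S\ge4$, and $f(y)\propto\exp\{-y_1^2/2-(y_2-y_1^2)^2/(2\sigma^2)\}$. Uniformly in $\sigma\in(0,1]$, the sharp rate for $L(0)$ is
\[
\max\bigl\{n^{-s/(2s+1)},\ (\sigma/n)^{s/(2s+2)}\bigr\}.
\]
As $\sigma$ decreases, the rate moves from the bivariate to the univariate one. The estimator knows neither $\sigma$ nor the curve. \qed
\end{ex}

\section{Conclusion}

A bound on the Taylor remainder of a log density is enough for one estimator to be optimal, up to constants, at every density and for all coefficients at once. The guarantee holds in finite samples and can be combined with the normal limits of PS.

There are costs. The estimator is not in closed form, and \eqref{eq:T} and \eqref{eq:est} are $p$--dimensional optimization problems that need not be convex. We have not studied their computation or run simulations. The universal constants have not been evaluated, which matters for implementation only in theorem \ref{thm:adapt}. We do not claim that the factor $p^2$ or the widening of the band by four is the smallest possible.

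\appendix
\section{Proofs}

\subsection{Definitions}

We write $P_n$ for the sample average and $P$ for the expectation under $f$. Before section \ref{app:rates}, $C$ denotes universal constants. For $v\in\R^p$ and $\lambda\in(0,1)$ let
\[
\zeta_v=\tau(v\tr\phi)^2\kappa_v^3,\qquad V(v)=P\zeta_v,\qquad
\xi_{v,\lambda}=\tau(v\tr\phi)\one(\kappa_v>\lambda)=\tau(v\tr\phi)\one\{(1-\lambda)|v\tr\phi|>2w\}.
\]
Since $0\le\kappa_v\le1$,
\begin{equation}\label{eq:layers}
\psi_v^2\le\zeta_v,\qquad \xi_{v,\lambda}^2\le\zeta_v/\lambda^3,\qquad \psi_v=\int_0^12\lambda\,\xi_{v,\lambda}\,d\lambda .
\end{equation}

We use two published inequalities. Let $\mathcal F$ be a countable class of functions bounded by one in absolute value, with $P\xi^2\le\sigma^2$ for all $\xi\in\mathcal F$, and let $Z=\sup_{\xi\in\mathcal F}|(P_n-P)\xi|$. First, suppose that $\mathcal F$ is a VC--subgraph class of index at most $\nu$ with an envelope $G\le1$, and that $PG^2\le B^2\sigma^2$ for some $B\ge1$. Then
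\begin{equation}\label{eq:max}
\E Z\le C\Bigl\{\sigma\sqrt{\frac{\nu\log(eB)}n}+\frac{\nu\log(eB)}n\Bigr\}.
\end{equation}
This is corollary 5.1 of \citet{CCK} combined with theorem 2.6.7 of \citet{VW}.\footnote{If $\sigma^2>PG^2$, apply the corollary with $PG^2$ in place of $\sigma^2$. The use of localized envelopes in such bounds is developed in \citet{GK}.} Second, by Talagrand's inequality \citep{Bousquet}, for all $t'>0$,
\begin{equation}\label{eq:tal}
\Pr\bigl\{Z>2\E Z+C\sigma\sqrt{t'/n}+Ct'/n\bigr\}\le e^{-t'}.
\end{equation}

\subsection{The criterion}

\subsubsection{Mean}

\begin{lem}\label{lem:drift}
For all $\theta,\eta\in\Theta$,
\[
\E T(\theta,\eta)+V(\eta-\theta)/32\le10\Delta_1^2(\theta)-\Delta_4^2(\eta)/144 .
\]
If $f\in\G_1(\theta)$ then also $\E T(\theta,\eta)\le-V(\eta-\theta)/4$.
\end{lem}

\begin{proof}
Let $u=(\eta-\theta)\tr\phi$ and drop the subscripts of $\psi,\kappa,\zeta,m$ and the argument of $V$. Let $\tilde f$ be $f$ clipped to the band $\G_1(\theta)$, let $\varrho=|\sqrt f-\tilde f^{1/2}|$, and write $\Delta^2=\Delta_1^2(\theta)=\int\varrho^2d\mu$. This is finite because $\theta\in\Theta$. On $\{|u|>2w\}$ define
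\[
g=\exp(\eta\tr\phi-w\sgn u),\qquad H=|\psi|\,|g-\tilde f|,
\]
and let $H=0$ elsewhere. Put $I=\int H\,d\mu<\infty$.

We first derive three pointwise inequalities on $\{|u|>2w\}$. If $u>0$ then $\tilde f\le e^{\theta\tr\phi+w}\le g$, so $m-\tilde f\ge(g-\tilde f)/2$. If $u<0$ then $\tilde f\ge e^{\theta\tr\phi-w}\ge g$, so $\tilde f-m\ge(\tilde f-g)/2$. In both cases
\begin{equation}\label{eq:d1}
\psi(\tilde f-m)\le-H/2 .
\end{equation}
Next, $z=|\log(g/\tilde f)|$ lies between $|u|-2w=\kappa|u|$ and $|u|$. Hence
$|g-\tilde f|\ge\tilde f(1-e^{-z})\ge\tilde f\min(z,1)/2\ge\tilde f\kappa|\tau(u)|/2$, which gives
\begin{equation}\label{eq:d2}
\tilde f\zeta\le2H .
\end{equation}
Both \eqref{eq:d1} and \eqref{eq:d2} are trivial on $\{|u|\le2w\}$. Finally, $(\sqrt g-\tilde f^{1/2})^2=|g-\tilde f|\tanh(z/4)\le|g-\tilde f|\,|\tau(u)|$, and $\kappa\ge1/3$ if $|u|>3w$. So
\begin{equation}\label{eq:d3}
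(\sqrt g-\tilde f^{1/2})^2\le9H\quad\text{on }\{|u|>3w\}.
\end{equation}

The function that equals $g$ on $\{|u|>3w\}$ and $\tilde f$ elsewhere belongs to $\G_4(\eta)$. Use this with \eqref{eq:d3} and the triangle inequality, and use \eqref{eq:d2} with $f\le2\tilde f+2\varrho^2$ and $\zeta\le1$, to obtain
\begin{equation}\label{eq:d4}
\Delta_4^2(\eta)\le18I+2\Delta^2,\qquad V\le4I+2\Delta^2 .
\end{equation}
Further, by \eqref{eq:layers} and \eqref{eq:d2},
\[
|\psi|\,|f-\tilde f|\le|\psi|\varrho(2\tilde f^{1/2}+\varrho)\le2\varrho\sqrt{2H}+\varrho^2\le H/4+9\varrho^2 .
\]
Together with \eqref{eq:d1} this yields $\E T(\theta,\eta)=\int\psi(f-m)\,d\mu\le9\Delta^2-I/4$. By \eqref{eq:d4},
\[
\E T(\theta,\eta)+\frac V{32}\le\Bigl(9+\frac1{16}\Bigr)\Delta^2-\frac I8\le\Bigl(9+\frac1{16}+\frac1{72}\Bigr)\Delta^2-\frac{\Delta_4^2(\eta)}{144},
\]
which proves the first claim. If $f\in\G_1(\theta)$ then $\tilde f=f$, and \eqref{eq:d1} and \eqref{eq:d2} give $\E T(\theta,\eta)\le-I/2\le-V/4$.
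\end{proof}

\subsubsection{Fluctuations}

A direct use of \eqref{eq:max} with the envelope one would cost a factor $\log n$. We avoid this by showing that all functions $\xi_{v,\lambda}$ with small $V(v)$ are dominated by a bounded number of them at the lower level $\lambda/2$. The first step is a standard covering argument.

\begin{lem}\label{lem:net}
Let $K\subset\R^p$ be finite and nonempty and let $0<a\le1$. There are $v_1,\dots,v_N\in K$ with $N\le(5/a)^p$ such that $\max_{v\in K}|v\tr b|\le(1+a)\max_j|v_j\tr b|$ for all $b\in\R^p$.
\end{lem}

\begin{proof}
The convex hull of $K\cup(-K)$ is the unit ball of a norm on the span of $K$. Let $r=a/(1+a)$ and take a maximal subset $\{v_j\}$ of $K$ whose points are more than $r$ apart in this norm. Comparing volumes gives $N\le(1+2/r)^p\le(5/a)^p$. Every $v\in K$ is within $r$ of some $v_j$, so $\max_K|v\tr b|\le\max_j|v_j\tr b|+r\max_K|v\tr b|$. Rearrange.
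\end{proof}

\begin{lem}\label{lem:local}
For $r>0$ let $Z_r=\sup_{v:V(v)\le r}|(P_n-P)\psi_v|$. Then $\E Z_r\le C(p\sqrt{r/n}+p^2/n)$.
\end{lem}

\begin{proof}
The functions $\psi_v$ are bounded and pointwise continuous in $v$. By separability and monotone convergence it suffices to bound the expected maximum over a finite set $K\subset\{v:V(v)\le r\}$.

Fix $\lambda\in(0,1)$ and put $\sigma^2=r/\lambda^3$, so that $P\xi_{v,\lambda}^2\le\sigma^2$ on $K$ by \eqref{eq:layers}. Apply lemma \ref{lem:net} with $a=\lambda/2$. Given $y$, let $j$ maximize $|v_j\tr\phi(y)|$. If $v\in K$ and $\xi_{v,\lambda}(y)\ne0$ then, at $y$,
\[
(1-\lambda/2)|v_j\tr\phi|\ge(1-\lambda)(1+\lambda/2)|v_j\tr\phi|\ge(1-\lambda)|v\tr\phi|>2w,
\]
and $|\tau(v\tr\phi)|\le2|\tau(v_j\tr\phi)|$. Therefore $G=\min(1,2\max_j|\xi_{v_j,\lambda/2}|)$ is an envelope of $\{\xi_{v,\lambda}:v\in K\}$. Since $v_j\in K$, \eqref{eq:layers} gives
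\[
PG^2\le4N\,\frac{8r}{\lambda^3}\le32\,(10/\lambda)^p\sigma^2 .
\]

The subgraph $\{(y,b):b<\xi_{v,\lambda}(y)\}$ is a fixed Boolean combination of sets that do not depend on $v$ and of the three sets $\{v\tr\phi>b\}$ and $\{\pm(1-\lambda)v\tr\phi>2w\}$. On $\{w<\infty\}$, each of these three is the positivity set of a function in a fixed vector space of dimension at most $p+1$. On $\{w=\infty\}$ we have $\xi_{v,\lambda}=0$. By Sauer's lemma, the VC index is at most $Cp$.

Now \eqref{eq:max} applies with $\nu\le Cp$ and $\log(eB)\le Cp\log(e/\lambda)$, so
\[
\E\max_{v\in K}|(P_n-P)\xi_{v,\lambda}|\le C\Bigl\{p\sqrt{\frac{r\log(e/\lambda)}{n\lambda^3}}+\frac{p^2\log(e/\lambda)}n\Bigr\}.
\]
Multiply by $2\lambda$, integrate over $(0,1)$, and use the last identity in \eqref{eq:layers}. The integral is finite because $\lambda^{-1/2}\sqrt{\log(e/\lambda)}$ is integrable.
\end{proof}

\begin{lem}\label{lem:offset}
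With probability at least $1-\delta$, $|(P_n-P)\psi_v|\le V(v)/32+C_0\eps^2$ for all $v\in\R^p$.
\end{lem}

\begin{proof}
By \eqref{eq:layers}, \eqref{eq:tal}, lemma \ref{lem:local} and the inequality of arithmetic and geometric means, there is a universal $C'$ such that $Z_r\le r/128+C'(p^2+t')/n$ with probability at least $1-e^{-t'}$. Use this for $j=0,1,\dots$ with $r=b_j=2^{j+8}C'\eps^2$ and $t'=t+j+1$. The failure probabilities sum to less than $\delta$. Since $p^2+t'\le2^{j+1}(p^2+t)$, outside the failure events $Z_{b_j}\le b_j/64$ for all $j$. Given $v$, take the least $j$ with $V(v)\le b_j$. Then $b_j\le2V(v)+b_0$, and the claim follows with $C_0=4C'$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:oracle}]
Since $T(\theta,\eta)=\E T(\theta,\eta)+(P_n-P)\psi_{\eta-\theta}$, lemmas \ref{lem:drift} and \ref{lem:offset} give \eqref{eq:pair}. The supremum over $\eta$ gives the upper bound in \eqref{eq:sandwich}. For the lower bound, note that $Q(\theta)\ge-T(\eta,\theta)$ for every $\eta\in\Theta$, apply \eqref{eq:pair}, and optimize over $\eta$. Finally, \eqref{eq:est} and the upper bound give $Q(\bh)\le10\Delta_*^2+C_0\eps^2+\gamma/n$. The lower bound then gives $\Delta_4^2(\bh)\le144(20\Delta_*^2+2C_0\eps^2+\gamma/n)$.
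\end{proof}

\subsection{Optimality, inference and adaptation}

The next lemma is Le Cam's two--point argument.

\begin{lem}\label{lem:lecam}
Let $f\in\G_1(\beta)$, $\delta\le1/16$ and $n\ge t$. Then $\omega_c(r_n)\le2R_n(c)+3|c_0|r_n$. The same is true if $\Delta_4$ and $\G_4$ are replaced with $\Delta_1$ and $\G_1$ in the definitions of $\omega_c$ and $R_n$.
\end{lem}

\begin{proof}
Write $r=r_n\le1/2$. Let $\Delta_4(\theta)\le r$, let $g$ attain this distance, and let $N=\int g\,d\mu$. Then $|\sqrt N-1|\le r$, so $|\log N|\le3r$. The probability density $\bar g=g/N$ belongs to $\G_4(\bar\theta)$, where $\bar\theta$ is $\theta$ with $\log N$ subtracted from its intercept. Its affinity $a=\int\sqrt{f\bar g}\,d\mu$ satisfies $r^2\ge1+N-2a\sqrt N\ge1-a^2$. For any event $\mathcal A$, the Cauchy--Schwarz inequality now gives
\[
\Pr\nolimits_f(\mathcal A)+\Pr\nolimits_{\bar g}(\mathcal A^c)\ge\int\min(f^{\otimes n},\bar g^{\otimes n})\ge\frac{a^{2n}}2\ge\frac{(1-r^2)^n}2>\frac{e^{-2nr^2}}2=\frac{\sqrt\delta}2\ge2\delta .
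\]
Take $\mathcal A=\{|\hat a-c\tr\beta|>b\}$. If $2b<|c\tr(\bar\theta-\beta)|$ then $\mathcal A^c\subset\{|\hat a-c\tr\bar\theta|>b\}$, so the two conditions in \eqref{eq:R} cannot both hold. Thus $2R_n(c)\ge|c\tr(\bar\theta-\beta)|\ge|c\tr(\theta-\beta)|-3|c_0|r$. The width of the band played no role.
\end{proof}

\begin{lem}\label{lem:shrink}
If $f\in\G_a(\beta)$, $b>0$ and $0<\lambda<1$, then $\Delta_{(1-\lambda)a+\lambda b}\{\beta+\lambda(\theta-\beta)\}\le\Delta_b(\theta)$.
\end{lem}

\begin{proof}
If $g\in\G_b(\theta)$ then $f^{1-\lambda}g^\lambda$ belongs to the band on the left, and it lies pointwise between $f$ and $g$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:opt}]
Here $\Delta_*=0$. If $C_1\ge4C$, theorem \ref{thm:oracle} gives $\Delta_4^2(\bh)\le C(p^2+\gamma+t)/n\le r_{n_0}^2$. Apply lemma \ref{lem:lecam} with sample size $n_0$. If $f\in\G_{1/2}(\beta)$ then lemma \ref{lem:shrink} gives $\Delta_1\{\beta+(\bh-\beta)/7\}\le r_{n_0}$, and the second part of lemma \ref{lem:lecam} applies.
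\end{proof}

\begin{proof}[Proof of theorem \ref{thm:limit}]
Here $\Theta=\R^p$, and $f\in\G_{1/2}(\beta)$ by Taylor's theorem. By the results of PS quoted before the theorem, $\max_kh^k|\bc_k-\beta_k|=O_p(h^s)$. Fix $K$ and suppose that this maximum is at most $Kh^s$. With $u=(y-x)/h$, the polynomial $q=(\bc-\beta)\tr\phi$ then satisfies $|q|\le eKh^s\max(1,|u|)^{S}$. Hence $|q|\le w/2$ if $|u|>K'=\max(1,2eK/M)$.

The function that equals $fe^q$ on $\{|u|\le K'\}$ and $f$ elsewhere therefore belongs to $\G_1(\bc)$. So
\[
\Delta_1^2(\bc)\le\int_{|u|\le K'}f\,(e^{q/2}-1)^2d\mu=O(h^{2s+1})=O(1/n).
\]
It follows that $n\Delta_1^2(\bc)=O_p(1)$. Because \eqref{eq:sandwich} holds for all $\theta$ at once, it can be evaluated at $\bc$, which gives $nQ(\bc)=O_p(1)$. The remaining claims follow from \eqref{eq:hybrid}.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:conf}]
Condition on the first half of the sample and note that $\beta,\bh\in\Theta'$. Let $\psi$ and $V$ be those for $v=\bh-\beta$ and tolerance $4w$. Since $e^b\le1+b+b^2$ for $|b|\le1$, we have $Pe^{\psi/4}\le\exp(P\psi/4+V/16)$. By the second claim of lemma \ref{lem:drift},
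\[
\E\exp\{nT'(\beta,\bh)/4\}\le\exp\bigl[n\{\E T'(\beta,\bh)/4+V/16\}\bigr]\le1 .
\]
Coverage follows from Markov's inequality.

For the second claim, apply theorem \ref{thm:oracle} to the first half with tolerance $w$ and to the second half with tolerance $4w$. With probability at least $1-2\delta$, every $\theta\in\mathcal C$ satisfies
\[
4t/n\ge-T'(\bh,\theta)\ge\Delta_{16}^2(\theta)/144-10\Delta_4^2(\bh)-C_0\eps^2,
\]
and hence $\Delta_{16}^2(\theta)\le C(p^2+\gamma+t)/n\le r_{n_0}^2$. Lemma \ref{lem:shrink} gives $\Delta_4\{\beta+(\theta-\beta)/5\}\le r_{n_0}$. Apply lemma \ref{lem:lecam}.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:adapt}]
Apply theorem \ref{thm:oracle} to each tolerance with error probability $\delta/J$. Suppose that $\Delta_{1,j}(\theta)\le\eps_J$. For all $i\ge j$ we then have $\Delta_{1,i}(\theta)\le\eps_J$, so that $e^{\theta\tr\phi-w_i}$ is integrable and $Q_i(\theta)\le(10+C_0)\eps_J^2$. The selected index is therefore at most $j$, and $Q_j(\bh^{\rm ad})\le(10+C_0)\eps_J^2$. Use the lower bound in \eqref{eq:sandwich} for $w_j$.
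\end{proof}

\subsection{Rates}\label{app:rates}

\begin{lem}\label{lem:half}
Let $0<b\le1$, $0<\mu(E)<\infty$ and $\inf_Ef>0$. If $b^2\mu(E)\inf_Ef\ge18\Delta_4^2(\theta)$ then $|\theta\tr\phi-L|\le4w+b$ on a subset of $E$ of measure at least $\mu(E)/2$. If also $f\in\G_1(\beta)$ then $|(\theta-\beta)\tr\phi|\le5w+b$ on that subset.
\end{lem}

\begin{proof}
Let $E'$ be the part of $E$ where the inequality fails. On $E'$, every $g\in\G_4(\theta)$ has $|\log(g/f)|>b$, so $(\sqrt f-\sqrt g)^2\ge f(1-e^{-b/2})^2\ge fb^2/9$. Hence $b^2\mu(E')\inf_Ef\le9\Delta_4^2(\theta)$.
\end{proof}

\begin{lem}\label{lem:remez}
Let $U\subset\R^d$ have finite Lebesgue measure. Let $\mathcal Q$ be a finite--dimensional normed space of measurable functions on $U$ whose nonzero elements vanish only on null sets. For every $a>0$ there is a $C$ such that $\|q\|\le Cb$ whenever $q\in\mathcal Q$ and $|q|\le b$ on a subset of $U$ of measure at least $a$.
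\end{lem}

\begin{proof}
Otherwise there are $q_j$ of norm one with $|q_j|\le1/j$ on sets $E_j$ of measure at least $a$. Pass to a subsequence that converges in norm, hence pointwise, to some $q\ne0$. Then $q$ vanishes on $\limsup E_j$, which has measure at least $a$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:rate}]
Write $h=h_*$ and $u=(y-x)/h$.

(i) Define $v$ by $q=v\tr\phi=-2^{-s-1}Mh^s(1+u^k)$, so that $|v_k|\ge2^{-s-1}Mh^{s-|k|}$. If $|u|\le1$ then $-Mh^s\le q\le0$. If $|u|\ge1/2$ then $|1+u^k|\le2(2|u|)^s$, so $|q|\le w$. Let $\chi$ be a smooth function with values in $[0,1]$ that equals one for $|u|\le1/2$ and zero for $|u|\ge1$. Then $f\exp\{q\chi(u)\}\in\G_2(\beta+v)$, and by \eqref{eq:h},
\[
\Delta_4^2(\beta+v)\le M^2h^{2s}\pi(h)/4=r_n^2 .
\]
Lemma \ref{lem:lecam} gives $2R_{nk}\ge|v_k|-\frac32Mh^s\sqrt{\pi(h)}\,\one(k=0)$, which proves (i).

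(ii) By theorem \ref{thm:oracle}, with probability at least $1-\delta$ we have $\Delta_4^2(\bh)\le K^2t/n=K^2M^2h^{2s}\pi(h)$, where $K$ depends only on $p$. Let $E$ be the set in the hypothesis, so that $\mu(E)\inf_Ef\ge\pi(h)/A^2$. Lemma \ref{lem:half} applies with $b=5AKMh^s$, which is at most one if $C\ge5AK$. It gives $|(\bh-\beta)\tr\phi|\le5(A^s+AK)Mh^s$ on half of $E$. As a polynomial in $u$, $(\bh-\beta)\tr\phi$ has coefficients $(\bh_k-\beta_k)h^{|k|}/k!$. Apply lemma \ref{lem:remez} with $U=B(0,A)$ and $a=1/(2A)$.
\end{proof}

In the remaining proofs, constants may depend on whatever the example holds fixed. Upper bounds for $\bh$ are derived on the event $\Delta_4^2(\bh)\le C/n$ of theorem \ref{thm:oracle}.

\begin{proof}[Proof for example \ref{ex:domain}]
On $D_\rho$, the functions $w$, $\phi$ and $L$ are bounded. For small $r$, the set $\{v:\Delta_4(\beta+v)\le r\}$ is bounded by lemma \ref{lem:half}, with $b=1$ and $E=D_\rho$, and lemma \ref{lem:remez}. The constraint set of $W_k(r)$ is bounded by Markov's inequality and lemma \ref{lem:remez}. For $v$ in a bounded set, the clipping formula shows that $\Delta_4^2(\beta+v)$ is within constant factors of $\int_{D_\rho}\{|(\beta+v)\tr\phi-L|-4w\}_+^2$. Hence
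\[
C^{-1}\int_{D_\rho}(|v\tr\phi|-5w)_+^2\le\Delta_4^2(\beta+v)\le C\int_{D_\rho}(|v\tr\phi|-w)_+^2 ,
\]
which gives $W_k(r/C)\le\omega_k(r)\le5W_k(Cr)$. Dividing $v$ by $K\ge1$ shows that $W_k(Kr)\le KW_k(r)$. So $\omega_k(r)\asymp W_k(r)$, and changing $r$ by a constant factor does not change this order.

Theorem \ref{thm:oracle} and lemma \ref{lem:lecam} now give the claim, provided that $W_0(r)/r\to\infty$ as $r\to0$. This holds because, for any fixed $K$, the constant $Kr$ exceeds $w$ on a set of vanishing measure and so satisfies the constraint for small $r$.
\end{proof}

\begin{proof}[Proof for example \ref{ex:adapt}]
Let $h=a\eps_J^{2/(2s+d)}$ for a small fixed $a$, and let $j\ge1$ be the least integer with $2^j\ge Mh^{s-S-1}$. For large $n$ we have $j\le J$. Outside $B(x,h)$, $w_j\ge M|y-x|^s$. The function that equals $e^{\beta\tr\phi}$ on $B(x,h)$ and $f$ elsewhere thus shows that $\Delta_{1,j}^2(\beta)\le Ch^{2s+d}\le\eps_J^2$. By theorem \ref{thm:adapt}, $\Delta_{4,j}^2(\bh^{\rm ad})\le Ch^{2s+d}$.

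On $E=D\cap B(x,h)$, both $w_j$ and $|L-\beta\tr\phi|$ are at most $Ch^s$, and $\mu(E)\inf_Ef\asymp h^d$. Lemma \ref{lem:half} with $b=Ch^s$ and lemma \ref{lem:remez} give $|\bh_k^{\rm ad}-\beta_k|\le Ch^{s-|k|}$. Finally, $\eps_J^2\asymp(\log\log n)/n$.
\end{proof}

\begin{proof}[Proof for example \ref{ex:tail}]
Let $b=\sqrt{2\log n}$ and $h=a_n+K(\log b)/b$ for a fixed $K>0$. By Mills' ratio, $n\pi(h)\asymp b^{K-1}$. So $nh^{2s}\pi(h)$ tends to zero if $K=1/2$ and to infinity if $K=2s+2$. Hence $h_*\asymp a_n+(\log b)/b\to0$, and $\pi(h_*)\to0$. Since $f$ is decreasing on $[x-2h_*,\infty)$, we have $f\ge\pi(h_*)/(2h_*)$ on $[x-2h_*,x-h_*]$. Both parts of theorem \ref{thm:rate} apply, with $A=2$.
\end{proof}

\begin{proof}[Proof for example \ref{ex:pole}]
On $E=[h/2,h]$ we have $\mu(E)\inf_Ef\asymp h^{\alpha+1}=h^{-2s}/n$. With $v=\bh-\beta$, lemma \ref{lem:half} gives $|v\tr\phi|\le Ch^s$ on half of $E$. Let $v_{\log}$ be the coefficient on $\log y$. Then
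\[
v\tr\phi(hu)=(v_0+v_{\log}\log h)+v_{\log}\log u+\sum_{k=1}^Sv_kh^ku^k/k! .
\]
By lemma \ref{lem:remez} on $[1/2,1]$, each coefficient of this function of $u$ is $O(h^s)$. This gives the upper bounds.

For $k\ge1$ the lower bound follows from the proof of theorem \ref{thm:rate}(i), since $h_*\asymp h$. For the other two, let $q=v\tr\phi=ah^s\log(y/h)$ for a small $a\in(0,M]$. Then $|q|\le w$ for $y\ge h$. The function that equals $fe^q$ on $(0,h)$ and $f$ elsewhere belongs to $\G_2(\beta+v)$, so
\[
\Delta_4^2(\beta+v)\le\frac14\int_0^hfq^2\,dy\le Ca^2h^{2s+\alpha+1}\le r_n^2 .
\]
Here $v_{\log}=ah^s$ and $v_0=ah^s\log(1/h)$, while $r_n=o(h^s)$. Apply lemma \ref{lem:lecam}.
\end{proof}

\begin{proof}[Proof for example \ref{ex:ridge}]
For $h\le1$ let $E_h=\{|y_1|\le h,\ |y_2-y_1^2|\le\min(h,\sigma)\}\subset B(0,3h)$. On $E_h$ we have $f\asymp1/\sigma$, so $\mu(E_h)\inf_{E_h}f\asymp h\min(1,h/\sigma)$. Also $\pi(h)\le C\min(h,h^2/\sigma)$. Hence $\pi(h)\asymp h\min(1,h/\sigma)$, and $h_*^s$ has the stated order, uniformly in $\sigma$. Theorem \ref{thm:rate}(i) gives the lower bound.

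For the upper bound take $h=h_*$. Lemma \ref{lem:half} gives $|(\bh-\beta)\tr\phi|\le Ch^s$ on half of $E_h$. The coordinates $u_1=y_1/h$ and $u_2=(y_2-y_1^2)/\min(h,\sigma)$ map $E_h$ onto $[-1,1]^2$ with constant Jacobian. In these coordinates, $(\bh-\beta)\tr\phi$ is a polynomial of degree at most $2S$ with constant term $\bh_0-\beta_0$. Apply lemma \ref{lem:remez}.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem[Baraud and Birg\'e(2018)]{BB}
Baraud, Y. and Birg\'e, L. (2018). Rho-estimators revisited: general theory and applications. \emph{Annals of Statistics}, 46:3767--3804.

\bibitem[Baraud et~al.(2017)]{BBS}
Baraud, Y., Birg\'e, L., and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. \emph{Inventiones Mathematicae}, 207:425--517.

\bibitem[Bertin and Klutchnikoff(2026)]{BK}
Bertin, K. and Klutchnikoff, N. (2026). A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359.

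\bibitem[Bertin et~al.(2025)]{BKO}
Bertin, K., Klutchnikoff, N., and Ouimet, F. (2025). A new adaptive local polynomial density estimation procedure on complicated domains. \emph{Bernoulli}. arXiv:2308.01156.

\bibitem[Bousquet(2002)]{Bousquet}
Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{Comptes Rendus Math\'ematique}, 334:495--500.

\bibitem[Cai and Low(2015)]{CL}
Cai, T.~T. and Low, M.~G. (2015). A framework for estimation of convex functions. \emph{Statistica Sinica}, 25:423--456.

\bibitem[Cattaneo et~al.(2024)]{CJM}
Cattaneo, M.~D., Jansson, M., and Ma, X. (2024). Local regression distribution estimators. \emph{Journal of Econometrics}, 240(2).

\bibitem[Chernozhukov et~al.(2014)]{CCK}
Chernozhukov, V., Chetverikov, D., and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. \emph{Annals of Statistics}, 42:1564--1597.

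\bibitem[Compton and Valiant(2025)]{CV}
Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

\bibitem[Donoho and Liu(1991)]{DL}
Donoho, D.~L. and Liu, R.~C. (1991). Geometrizing rates of convergence, II. \emph{Annals of Statistics}, 19:633--667.

\bibitem[Dovgal(2016)]{Dovgal}
Dovgal, S. (2016). Towards model selection for local log-density estimation. Fisher and Wilks-type theorems. arXiv:1607.00806.

\bibitem[Ga\"iffas(2005)]{Gaiffas}
Ga\"iffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. \emph{Mathematical Methods of Statistics}, 14:1--27.

\bibitem[Gin\'e and Koltchinskii(2006)]{GK}
Gin\'e, E. and Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. \emph{Annals of Probability}, 34:1143--1216.

\bibitem[Hall and Welsh(1984)]{HW}
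Hall, P. and Welsh, A.~H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Annals of Statistics}, 12:1079--1084.

\bibitem[Hjort and Jones(1996)]{HJ}
Hjort, N.~L. and Jones, M.~C. (1996). Locally parametric nonparametric density estimation. \emph{Annals of Statistics}, 24:1619--1647.

\bibitem[Kassam(1981)]{Kassam}
Kassam, S.~A. (1981). Robust hypothesis testing for bounded classes of probability densities. \emph{IEEE Transactions on Information Theory}, 27:242--247.

\bibitem[Lepskii(1991)]{Lepskii}
Lepskii, O.~V. (1991). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and its Applications}, 35:454--466.

\bibitem[Loader(1996)]{Loader}
Loader, C.~R. (1996). Local likelihood density estimation. \emph{Annals of Statistics}, 24:1602--1618.

\bibitem[Park et~al.(2023)]{PBW}
Park, B., Balakrishnan, S., and Wasserman, L. (2023). Robust universal inference. arXiv preprint.

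\bibitem[Pinkse and Schurter(2020)]{PS}
Pinkse, J. and Schurter, K. (2020). Estimates of derivatives of (log) densities and related objects. arXiv:2006.01328.

\bibitem[Sacks and Ylvisaker(1978)]{SY78}
Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. \emph{Annals of Statistics}, 6:1122--1137.

\bibitem[Sacks and Ylvisaker(1981)]{SY81}
Sacks, J. and Ylvisaker, D. (1981). Asymptotically optimum kernels for density estimation at a point. \emph{Annals of Statistics}, 9:334--346.

\bibitem[Str\"ahl et~al.(2020)]{SZD}
Str\"ahl, C., Ziegel, J.~F., and D\"umbgen, L. (2020). Local estimation of a multivariate density and its derivatives. arXiv:1812.09322.

\bibitem[van~der Vaart and Wellner(1996)]{VW}
van~der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Wang and Gao(2026)]{WG}
Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

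\bibitem[Wasserman et~al.(2020)]{WRB}
Wasserman, L., Ramdas, A., and Balakrishnan, S. (2020). Universal inference. \emph{Proceedings of the National Academy of Sciences}, 117:16880--16890.

\end{thebibliography}
}
\end{document}
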